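# The Concave and Multilinear Extensions of a Deep Submodular Function: A Second Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Bai, Noble and Bilmes that the multilinear extension of a deep submodular function (DSF) is close to its concave extension. Their proof uses a weighted Chernoff bound and a union bound over the first layer of the network. We give a self-contained proof that uses neither. We track the mean of each node's value truncated at its fractional value. Cauchy–Schwarz bounds this mean on the first layer, and the bound passes through the other layers without loss. The resulting inequality implies the original one for all parameter values and does not depend on the number of nodes. We also derive their guarantee for maximizing a DSF under a matroid constraint, with supergradient ascent run on the base polytope. As in their work, the constant in the iteration count depends on the ratio of the largest to the smallest first-layer weight.

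## 1 Introduction

Deep submodular functions [4, 6] are set functions computed by networks with nonnegative weights and monotone concave activations. Evaluating the network of a DSF $f$ at fractional inputs gives a concave extension $F$, which is easy to maximize. Rounding, however, is governed by the multilinear extension $\mathcal L_f$. The main theorem of Bai, Noble and Bilmes [1, Theorem 1] connects the two. For all $x\in[0,1]^n$ and $\delta\in(0,1]$,

$$
(1-\delta)\Big[1-|V^{(1)}|\,e^{-\delta^2\Delta(x)/2}\Big]F(x)\;\le\;\mathcal L_f(x)\;\le\;F(x),
\qquad
\Delta(x)=\min_{u\in V^{(1)}}\frac{w_u\cdot x}{\|w_u\|_\infty}.
\tag{1}
$$

Here $V^{(1)}$ is the first layer and $w_u$ is the weight vector of node $u$.

The proof in [1] requires all first-layer nodes to keep a $1-\delta$ fraction of their means in the same random sample. This calls for an exponential tail bound at each node and a union bound over the nodes. We use an invariant that is already an expectation, so the nodes never have to behave well simultaneously. A variance computation then suffices, and $|V^{(1)}|$ never enters.

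**Related work.** We keep three ingredients of [1]: Jensen's inequality for the upper bound, induction over sums and activations, and the fact that a concave function lies above its chord from the origin. What changes is the statement carried by the induction.

Bounding a truncated mean by two moments is Scarf's newsvendor problem [9], for which Gallego and Moon [8] gave a Cauchy–Schwarz argument. Our Lemma 1 is a convenient weakening of Scarf's sharp bound, and we prove it directly. Truncated Poisson means appear in Yan's correlation gap for uniform matroids [10] and in multi-coverage [3]. For concave coverage, which has one concave layer and $0/1$ first-layer weights, Barman, Fawzi and Fermé [2] obtain tight ratios using convex order. Fahrbach, Liaee and Zadimoghaddam [7] accelerate their algorithm. These results do not treat nested activations, and we know of no earlier proof of (1) other than that of [1].

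## 2 Background and Problem Setup

Let $V=\{1,\dots,n\}$, and fix finitely many nonzero vectors $w_u\in\mathbb R_+^n$, $u\in V^{(1)}$. An *activation* is a nondecreasing concave function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. A *network function* is obtained from the linear forms $z\mapsto w_u\cdot z$ by finitely many operations of two kinds:

- taking a nonnegative linear combination $\sum_j c_jH_j$;
- applying an activation, $H\mapsto\phi\circ H$.

Both operations preserve concavity, monotonicity and vanishing at $0$.

A DSF is a set function $f(A)=F(\mathbf 1_A)$, where $F$ is a network function, called its *concave extension*. This includes the layered networks of [1], of any width and depth. The *multilinear extension* is $\mathcal L_f(x)=\mathbb E F(X)$, where $X\in\{0,1\}^n$ has independent coordinates and $\mathbb EX=x$.

Our bounds use the increasing function

$$
\gamma(t)=\frac{t}{t+\sqrt t+1},\qquad t\ge0 .
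$$

**Theorem 1.** *For every DSF $f$ with concave extension $F$, every $x\in[0,1]^n$ and every $\delta\in(0,1]$,*

$$
(1-\delta)\Big[1-e^{-\delta^2\Delta(x)}\Big]F(x)\;\le\;\gamma(\Delta(x))\,F(x)\;\le\;\mathcal L_f(x)\;\le\;F(x).
$$

Since $e^{-\delta^2\Delta}\le|V^{(1)}|e^{-\delta^2\Delta/2}$, this contains (1). The whole proof is in Section 3. Sections 4 and 5 derive the algorithmic guarantee, and Section 6 gives an example.

## 3 Proof of Theorem 1

We start with the only probabilistic estimate needed for the lower bound.

**Lemma 1.** *If $Y\ge0$, $\mathbb EY=1$ and $\operatorname{Var}Y\le\sigma^2$ with $\sigma\geq 0$, then $\mathbb E\min\{Y,1\}\ge1/(1+\sigma+\sigma^2)$.*

*Proof.* Checking the cases $Y\le1$ and $Y\ge1$ gives

$$
Y^2=\min\{Y,1\}\cdot\max\{Y,Y^2\},\qquad \max\{Y,Y^2\}\le Y+|Y-1|+(Y-1)^2 .
$$

By Cauchy–Schwarz, $\mathbb E|Y-1|\le\sigma$ and

$$
1=(\mathbb EY)^2\le\mathbb E\min\{Y,1\}\cdot\mathbb E\max\{Y,Y^2\}\le\mathbb E\min\{Y,1\}\cdot(1+\sigma+\sigma^2).\qquad\square
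$$

*Proof of Theorem 1.* The upper bound is Jensen's inequality, $\mathbb EF(X)\le F(\mathbb EX)$. The other inequalities are trivial if $\Delta(x)=0$. Otherwise put $\sigma=\Delta(x)^{-1/2}$ and $\gamma=\gamma(\Delta(x))=1/(1+\sigma+\sigma^2)$. We show by induction that every network function $H$ satisfies

$$
\mathbb E\min\{H(X),H(x)\}\;\ge\;\gamma\,H(x).
\tag{2}
$$

*Linear forms.* For $w=w_u$, the variable $Y=(w\cdot X)/(w\cdot x)$ has mean $1$ and

$$
\operatorname{Var}Y=\frac{\sum_iw_i^2x_i(1-x_i)}{(w\cdot x)^2}\le\frac{\|w\|_\infty}{w\cdot x}\le\sigma^2 .
$$

So (2) is Lemma 1.

*Sums.* If each $H_j$ satisfies (2) and $H=\sum_jc_jH_j$, take expectations in

$$
\min\{H(X),H(x)\}\ge\sum_jc_j\min\{H_j(X),H_j(x)\}.
$$

*Activations.* Suppose $H$ satisfies (2), and let $a=H(x)$. If $a=0$, then $\phi(a)=0$ and (2) is trivial for $\phi\circ H$. Otherwise, $\phi$ is nondecreasing and lies above its chord on $[0,a]$, so

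$$
\min\{\phi(H(X)),\phi(a)\}=\phi\big(\min\{H(X),a\}\big)\ge\frac{\phi(a)}{a}\min\{H(X),a\}.
$$

The right side has expectation at least $\gamma\,\phi(a)$, which completes the induction.

Taking $H=F$ in (2) gives $\mathcal L_f(x)\ge\gamma F(x)$.

To express the bound in terms of $\delta$, let $s=\max\{1,\sigma/\delta\}$. Then

$$
(1-\delta)(1+\sigma+\sigma^2)\le s^2(1-\delta)(1+\delta+\delta^2)\le s^2 ,
$$

and hence

$$
\gamma(t)\ge(1-\delta)\min\{1,\delta^2t\}\ge(1-\delta)\big(1-e^{-\delta^2t}\big),\qquad t=\sigma^{-2}.
\tag{3}
$$

This computation is valid for every $t>0$, and $t=\Delta(x)$ gives the remaining inequality. $\square$

## 4 Projected Supergradient Ascent

Let $\mathcal M$ be a matroid on $V$ of rank $k\ge1$. Let $w_{\min}$ and $w_{\max}$ be the smallest and largest entries of the vectors $w_u$. If $w_{\min}=0$, the approximation factor of [1] is nonpositive and there is nothing to prove. So assume $w_{\min}>0$ and put $\rho=w_{\max}/w_{\min}$.

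The rank enters the guarantee through the bound $\Delta(x)\ge k/\rho$, which holds when $\sum_ix_i=k$. We therefore take the feasible region $\mathcal P$ to be the *base* polytope of $\mathcal M$. By monotonicity this loses nothing:

$$
F^*:=\max_{x\in\mathcal P}F(x)\;\ge\;\max_{A\in\mathcal M}f(A).
$$

Write $F(x)=G(Wx)$, where $W$ has rows $w_u$. The function $G$ is concave and nondecreasing on the nonnegative orthant, with $G(0)=0$. For $x\in\mathcal P$, every coordinate of $Wx$ is at least $kw_{\min}>0$. Thus $G$ has a supergradient $h$ at $Wx$, and $h\ge0$ by monotonicity. Then $g(x)=W^{\mathsf T}h$ is a supergradient of $F$ at $x$. As in [1], let $B=\sup_{x\in\mathcal P}\|g(x)\|_2$. We may assume $B>0$, since otherwise every point of $\mathcal P$ is optimal.

> **Algorithm 1.** Choose any $x^{(1)}\in\mathcal P$ and set $\eta=\sqrt{2k/T}\,/B$. For $t=1,\dots,T$, let $x^{(t+1)}$ be the Euclidean projection of $x^{(t)}+\eta\,g(x^{(t)})$ onto $\mathcal P$. Return $\hat x=\frac1T\sum_{t=1}^Tx^{(t)}$.

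**Lemma 2.** *If $0<\epsilon<1$ and $T\ge2\rho^2n/(k\epsilon^2)$, then $F(\hat x)\ge(1-\epsilon)F^*$.*

*Proof.* The supergradient inequality for $G$, evaluated at $0$, gives

$$
kw_{\min}\|h\|_1\le h\cdot Wx\le G(Wx)\le F^* .
$$

So each coordinate of $g(x)$ lies between $0$ and $w_{\max}\|h\|_1\le\rho F^*/k$. Hence $B\le\rho\sqrt n\,F^*/k$.

The rest is the textbook analysis of the method. Let $x^*$ maximize $F$ on $\mathcal P$. Projection does not increase the distance to $x^*$, so

$$
\|x^{(t+1)}-x^*\|_2^2\le\|x^{(t)}-x^*\|_2^2-2\eta\big(F^*-F(x^{(t)})\big)+\eta^2B^2 .
$$

Sum over $t$, and use $\|x^{(1)}-x^*\|_2^2\le2k$ and the concavity of $F$:

$$
F^*-F(\hat x)\le\frac{k}{\eta T}+\frac{\eta B^2}{2}=B\sqrt{\frac{2k}{T}}\le\epsilon F^* .\qquad\square
$$

## 5 Pipage Rounding and Guarantee

We use two published facts that predate [1] and are also used there.

- Every DSF is monotone and submodular [4, 6].
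- For a monotone submodular $f$ and a point $x$ in the base polytope of a matroid, randomized pipage rounding returns in polynomial time a base $\hat A$ with $\mathbb Ef(\hat A)\ge\mathcal L_f(x)$ [5].

**Theorem 2.** *Let $f$ be a DSF with $w_{\min}>0$, let $\mathcal M$ have rank $k\ge1$, and let $0<\epsilon<1$. Run Algorithm 1 on the base polytope for $T=\lceil2\rho^2n/(k\epsilon^2)\rceil$ iterations and apply pipage rounding. The resulting base $\hat A$ satisfies*

$$
\begin{aligned}
\mathbb Ef(\hat A)&\ge(1-\epsilon)\,\gamma(k/\rho)\max_{A\in\mathcal M}f(A)\\
&\ge\sup_{0<\delta<1}(1-\epsilon)(1-\delta)\Big[1-|V^{(1)}|\,e^{-\delta^2w_{\min}k/w_{\max}}\Big]\max_{A\in\mathcal M}f(A).
\end{aligned}
$$

*Proof.* Since $\sum_i\hat x_i=k$, we have $\Delta(\hat x)\ge k/\rho$. Pipage rounding, Theorem 1 and Lemma 2 give, in that order,

$$
\mathbb Ef(\hat A)\ge\mathcal L_f(\hat x)\ge\gamma(k/\rho)F(\hat x)\ge(1-\epsilon)\gamma(k/\rho)F^* .
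$$

The second line of the theorem follows from (3) with $t=k/\rho$ and from $|V^{(1)}|\ge1$. $\square$

The second line is the guarantee of [1, Theorem 3], with the exponent as printed there. Substituting $\Delta\ge k/\rho$ into (1) would give only half of that exponent. Treating $\rho$ as a constant, as [1] does, we have $T=O(n/(k\epsilon^2))$, which is within the $O(n^2\epsilon^{-2})$ iterations stated there.

The same approximation guarantee holds for any solver that reaches $(1-\epsilon)F^*$. If the solver works on the independence polytope, first raise its output coordinatewise to a point of $\mathcal P$. This cannot decrease $F$.

## 6 A Fully Curved Example

The example considered in [1] is $f(A)=\min\{|A|,a\}$ under the constraint $|A|\le k$. It has curvature $1$ when $1\le a\le n-1$. Here $\rho=1$, so Theorem 2 gives the factor $(1-\epsilon)\gamma(k)$. This exceeds $1-1/e$ for $k\ge7$ when $\epsilon=0.01$, and for $k\ge10$ when $\epsilon=0.1$. The corresponding thresholds reported in [1] are $54$ and $88$.

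The same function shows that the loss $1-\gamma(\Delta)=O(\Delta^{-1/2})$ in Theorem 1 has the right order as $\Delta\to\infty$. Take an integer $a$, $n=2a$ and $x=(\frac12,\dots,\frac12)$, so that $\Delta(x)=F(x)=a$. For $S\sim\operatorname{Bin}(2a,\frac12)$, de Moivre's formula $\mathbb E|S-a|=a\binom{2a}{a}4^{-a}$ gives

$$
1-\frac{\mathcal L_f(x)}{F(x)}=\frac{\mathbb E|S-a|}{2a}\sim\frac1{2\sqrt{\pi a}} .
$$
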